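# ASYMPTOTICALLY OPTIMAL LOCAL STATISTICS FOR ENTROPY BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean of a statistic confines the entropy of an *iid* source on $n$ states to an interval. Hagerty and Draper called the length of this interval the spread, and asked which statistic minimizes its average. We answer this question asymptotically, for exactly known means, over all real-valued statistics of $k$ outputs. For min-entropy and $2\le k\le n^{o(1)}$, the optimum is $(1+o(1))(\ln n)/(2k)$, attained by recording whether all $k$ outputs agree. For Shannon entropy and $2\le k\le\sqrt n$, it is $\frac12\ln(n/k^2)+O(\ln\ln n)$. The proof shows that deciding a constant entropy gap with any success probability above $1/2$ takes $\sqrt n$ samples, up to logarithmic factors. The earlier lower bound was about $n^{1/4}$. We also measure the gain from combining statistics. For Shannon entropy, $r\le k$ and $rk^2\le n$, the best $r$ compression statistics have average spread $\frac12\ln(n/rk^2)+O(\ln\ln n)$, and no $r$ label-invariant statistics go below $\frac12\ln(n/r^2k^2)-O(\ln\ln n)$.

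## 1. Local Tests of a Large Die

Suppose that a die has a very large number $n$ of faces, with unknown weights. A tester watches independent rolls through a window of length $k$. It computes a number from the contents of the window and keeps the running average. It then reports the least and the greatest entropy of any die that would produce this average. This is the method of Hagerty and Draper [1], which underlies several estimators in NIST SP 800-90B [2]. The distance between the two reported values is the *spread*, and it does not shrink as more rolls are collected.

**Question 1.1.** *Which function of $k$ rolls has the smallest spread?*

**Question 1.2.** *How many rolls does a pass/fail entropy test need to beat a coin toss?*

**Question 1.3.** *How much is gained by keeping $r$ averages instead of one?*

Question 1.1 is Problem 5.4 of [1], at tolerance zero, for the class of all statistics with window $k$. Question 1.3 is a quantitative form of the question in [1] about combining statistics. Our answers are as follows.

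1. For min-entropy and $2\le k\le n^{o(1)}$, the indicator that all $k$ rolls agree is asymptotically optimal, including the leading constant (Theorem 4.2). For Shannon entropy and $2\le k\le\sqrt n$, a compression statistic built from a Chebyshev polynomial is optimal to within $O(\ln\ln n)$ (Theorem 4.6). In both theorems the competing statistics are arbitrary functions of the window.
2. Telling Shannon entropy at least $\ln n-1$ from entropy at most $\ln n-2$, with success probability above $1/2$ on every such die, requires $\Omega(\sqrt n/\ln^{3/2}n)$ rolls, and $O(\sqrt n)$ rolls suffice (Corollary 4.9).
3. For Shannon entropy, $r\le k$ and $rk^2\le n$, the best $r$ compression statistics have maximal spread $\ln(n/rk^2)+O(\ln\ln n)$. For arbitrary label-invariant statistics the lower bound holds with $r^2$ in place of $r$ (Theorem 5.1).

Appendix A solves Problem 5.5 of [1], on the best concave weight for the compression statistic, for every $n$.

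The lower bounds persist when the mean is known only approximately, since more dice are then admissible. The upper bounds concern exact means, and we make no claim about the amount of data needed to approach them.

Earlier work on the spread treats particular statistics. Kim, Guyot and Kim [3] compare min-entropy bounds derived from Shannon and Rényi entropies, and find that higher orders give tighter bounds. Harremoës [4] describes the joint range of several Rényi entropies. Gates [5] shows that finitely many collision probabilities do not in general determine Shannon entropy. Our main task is to prove lower bounds against every statistic in a class.

For Question 1.2, the best earlier bound known to us is $\tilde\Omega(n^{1/4})$, due to Bouland, Chen, Holden, Thaler and Vasudevan [6]. Bun, Kothari and Thaler [7] obtained $\tilde\Omega(\sqrt n)$ for polynomials that approximate the answer with bounded error. Here the polynomial only has to have the correct sign.

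## 2. Entropy and Spread

Logarithms are natural, $n\ge4$, and $L=\ln n$. The letters $c,C$ denote positive absolute constants. We write $\mathbf u$ for the uniform distribution, $\mathbf e_i$ for the unit vectors, and

$$H_1(\mathbf p)=-\sum_ip_i\ln p_i,\qquad H_\infty(\mathbf p)=-\ln\max_ip_i,\qquad P_l(\mathbf p)=\sum_ip_i^l .$$

A **statistic with window $k$** is any function $S:\{1,\dots,n\}^k\to\mathbb R$. Its mean on *iid* outputs is a polynomial in $\mathbf p$ of degree at most $k$. The statistic is **label-invariant** if renaming the states does not change it. Its mean is then a polynomial in $P_1,\dots,P_k$ of degree at most $k$, where $P_l$ is given degree $l$. A **battery** is a finite list of statistics.

Let $A$ be the distance from an output to the previous occurrence of the same state, truncated at $k$. A **compression statistic with window $k$** is $\zeta(A)$, for any real weight function $\zeta$. We have

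$$\mathbb P[A>j]=\sum_ip_i(1-p_i)^j\qquad(0\le j<k).\tag{2.1}$$

The means of compression statistics are therefore exactly the sums $\sum_iG(p_i)$, where $G$ is a polynomial of degree at most $k$ with $G(0)=0$.

**Definition 2.1.** Fix $H\in\{H_1,H_\infty\}$ and a statistic or battery $S$. For $h\ge0$, let

$$U(h)=\max\{H(\mathbf q):\ \mathbb E_{\mathbf q}S=\mathbb E_{\mathbf p}S\text{ for some }\mathbf p\text{ with }H(\mathbf p)\le h\}.$$

The **spread** at $h\in[0,L]$ is $U(h)-h$. Its supremum is the **maximal spread**, and its mean over $[0,L]$ is the **average spread**.

In [1] the spread is defined for statistics whose entropy bounds $H_{\min}(m)$ and $H_{\max}(m)$ increase strictly with the mean $m$. For these, $U(H_{\min}(m))=H_{\max}(m)$, so the definitions agree. We do not require this monotonicity.

The function $U$ is nondecreasing, and the average spread is $1/L$ times the area of

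$$\{(h,h'):0\le h\le h'\le U(h)\}.\tag{2.2}$$

**Lemma 2.2 (Area).** *Let $0\le B\le L$ and $E\ge0$. Suppose that $U(wB+E)\ge wL-E$ for all $w\in[0,1]$. Then the maximal spread is at least $L-B-2E$, and the average spread is at least $\frac12(L-B)-3E$.*

*Proof.* For the first claim, take $w=1$. For the second, let $0\le h'\le L-E$ and take $w=(h'+E)/L$. The section of (2.2) at height $h'$ then has length at least $(1-B/L)h'-2E$. Integrate over $h'$. □

We say that a function $F$ **separates** $(h,h')$ if $F(\mathbf p)>F(\mathbf q)$ whenever $H(\mathbf p)\le h$ and $H(\mathbf q)\ge h'$.

**Lemma 2.3 (Separation).** *For each single statistic with window $k$, there is a symmetric polynomial $F$ of degree at most $k$ that separates every pair $(h,h')$ with $h\ge\ln2$ and $U(h)<h'\le L$.*

*Proof.* The set $\{H\ge h'\}$ is convex. The set $\{H\le h\}$ is connected, because moving mass to the most likely state lowers the entropy, and the edges of the simplex have entropy at most $\ln2$. The mean of the statistic therefore maps these two sets to disjoint intervals. Their order is decided by the values at $\mathbf e_1$ and $\mathbf u$, so it is the same for all pairs. Change the sign if necessary, and average over permutations of the states. □

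We use two classical facts about a polynomial $f$ of degree at most $N$, possibly with complex coefficients, such that $|f|\le1$ on $[0,b]$. Markov's inequality says that $|f'|\le2N^2/b$ on $[0,b]$. Chebyshev's growth bound says that $|f(xb)|\le(4x)^N$ for $x\ge1$. We write $T_N$ for the Chebyshev polynomial of degree $N$.

## 3. Matching Moments

Moment matching is a standard source of lower bounds for entropy estimation (see [8]). We need a version with Gaussian tails. The use of square nodes follows Špalek [9].

**Lemma 3.1 (Two scales).** *Let $d\ge1$ and $0<s<t\le\frac14$. There are probability measures $\nu_0,\nu_1$, with disjoint supports in $\{s,t,1,4,\dots,d^2\}$, whose moments agree through order $d$ and which satisfy*

$$\nu_0(s)\ge1-7t,\qquad\nu_1(t)\ge1-7t,\qquad\nu_e(j^2)\le\frac{4t}{j^2}\exp\Big(-\frac{j^2}{2d}\Big)\quad(e=0,1).$$

*Proof.* Let $\Pi(y)=\prod_{j=1}^d(1-y/j^2)$. If $\deg f\le d$, the residues of $f(y)/((y-s)(y-t)\Pi(y))$ sum to zero. Thus

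$$\frac{f(s)}{\Pi(s)}-\frac{f(t)}{\Pi(t)}+\sum_{j=1}^d\frac{(s-t)f(j^2)}{(j^2-s)(j^2-t)\Pi'(j^2)}=0.\tag{3.1}$$

We have $(j^2-s)(j^2-t)\ge\frac9{16}j^4$ and

$$\frac1{|\Pi'(j^2)|}=\frac{2j^2\,d!^2}{(d-j)!\,(d+j)!}=2j^2\prod_{i=1}^j\Big(1-\frac j{d+i}\Big)\le2j^2\exp\Big(-\frac{j^2}{2d}\Big).$$

The positive and negative parts of the signed measure in (3.1) have equal mass, which is at least $1/\Pi(s)\ge1$. Normalize them to obtain $\nu_0$ and $\nu_1$, and use $4\sum j^{-2}<7$. □

To turn such measures into probability vectors, we need integer multiplicities. The next lemma is a form of A. A. Markov's solution of the bounded moment problem (see [10]). Here $\|\cdot\|_1$ is the total variation norm.

**Lemma 3.2 (Rounding).** *Let $\sigma$ be a signed measure on $N$ points of $(0,a]$, and let $d\ge2$. There is an integer-valued signed measure $\sigma'$ on $(0,a]$, with the same moments of orders $1,\dots,d$, such that $\|\sigma'-\sigma\|_1\le N+2d$.*

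*Proof.* Let $\Phi(x)=\sigma((x,a])$, so that $\int x^l\,d\sigma=\int_0^alx^{l-1}\Phi(x)\,dx$ for $l\ge1$.

The vectors $(\int_0^ax^lg(x)\,dx)_{l=0}^d$, for measurable $0\le g\le1$, form a compact convex set. Fix the first $d$ coordinates at their values for $g=\Phi-\lfloor\Phi\rfloor$, and maximize the last. This gives a boundary point, so the maximizing $g$ also maximizes $\int g\pi$ for some nonzero polynomial $\pi$ of degree at most $d$. Hence $g$ is almost everywhere the indicator of $\{\pi>0\}$, a union of at most $d$ intervals.

Let $\sigma'$ have tail function $\lfloor\Phi\rfloor+g$. Taking the floor changes each of the $N$ jumps by less than one, and $g$ adds at most $2d$ unit jumps. □

## 4. Optimal Statistics

### 4.1. Min-Entropy: Run Statistic

In this subsection $H=H_\infty$.

**Statistic 4.1 (Run).** *The **run statistic** is $1$ if all $k$ outputs in the window are equal, and $0$ otherwise. Its mean is $P_k$.*

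**Theorem 4.2.** *Let $k\ge2$.*

1. *The run statistic has maximal spread at most $L/k$ and average spread at most $L/(2k)$.*
2. *Let $n\to\infty$ with $\ln k=o(L)$. Every statistic with window $k$ has maximal spread at least $(1-o(1))L/k$ and average spread at least $(1-o(1))L/(2k)$.*
3. *If $k=o(L)$, the same lower bounds hold for every battery of label-invariant statistics with window $k$, of any size.*

Part 1 is the usual comparison of Rényi entropies (see [1, 3, 4]). If $P_k(\mathbf p)=P_k(\mathbf q)$, then $(\max p_i)^k\le(\max q_i)^{k-1}$, so the region (2.2) lies in $\{h\ge(1-1/k)h'\}$. For the lower bounds we use one lemma for short windows and another for long windows.

**Lemma 4.3 (Short windows).** *Let $\ln(16k)\le h'\le L-\ln2$. There are $\mathbf p,\mathbf q$ with equal power sums through order $k$ such that $H(\mathbf q)\ge h'$ and $H(\mathbf p)\le h'-h'/k+3$.*

*Proof.* Put $\theta=e^{-h'}$ and define $y$ by $(2ey)^k=1/(4\theta)$. Then $\ln y\ge h'/k-3$. If $y<1$, take $\mathbf p=\mathbf q$ of entropy $h'$.

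Otherwise, Lagrange interpolation at $0,\theta/k,\dots,\theta$ gives a signed measure $\sigma$ on the $k$ positive nodes such that $\int x^l\,d\sigma=(y\theta)^l$ for $1\le l\le k$, and

$$\|\sigma\|_1\le\sum_{j=0}^k\frac{(yk)^k}{j!\,(k-j)!}\le(2ey)^k.$$

Lemma 3.2 gives an integer-valued $\sigma'$ on $(0,\theta]$ with the same moments and with $\|\sigma'\|_1\le1/(4\theta)+3k\le1/(2\theta)$.

Form one list from the positive part of $\sigma'$. Form another from its negative part together with the entry $y\theta$. The lists have equal power sums through order $k$, and their common sum is at most $\frac12$. Complete both to probability vectors by appending $\lceil1/\theta\rceil$ equal entries. Each list now has at most $2/\theta\le n$ entries. The first is $\mathbf q$ and the second is $\mathbf p$. □

**Lemma 4.4 (Long windows).** *Fix $0<\varepsilon<\frac14$, and let $n\to\infty$ with $\ln k=o(L)$. Suppose that a statistic with window $k$ has $U((1-\varepsilon)L)<L$. Then*

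$$U\big(x-(1-\varepsilon)x/k\big)\ge x-n^{-\varepsilon}\tag{4.1}$$

*for all $x\in[\varepsilon L,(1-\varepsilon)L]$ outside a set of measure $O(\varepsilon^{-2}\ln k)$.*

*Proof.* Take $F$ from Lemma 2.3, and subtract a constant so that $F(\mathbf u)=0$. The hypothesis gives $F>0$ on $\{H\le(1-\varepsilon)L\}$. Let

$$g(y)=F\big(\mathbf u+y(\mathbf e_1-\mathbf u)\big)$$

be the restriction of $F$ to the near-uniform family. For $x$ in the stated range, put $y=e^{-x}$ and $\delta=(1-\varepsilon)x/k$.

**Failure of (4.1) forces fast growth.** Suppose that (4.1) fails at $x$. Then $F$ separates $(x-\delta,\,x-n^{-\varepsilon})$. For $0\le m\le M=\lfloor1/y\rfloor$, let

$$\mathbf q_m=\mathbf u+y\sum_{i=1}^m(\mathbf e_i-\mathbf u).$$

For $m\ge1$, the largest entry of $\mathbf q_m$ lies in $[y,y+1/n]$, so its entropy lies in $[x-n^{-\varepsilon},x]$. Consequently

$$0<F(\mathbf q_m)<g(ye^\delta)\qquad(1\le m\le M).$$

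A symmetric polynomial of degree at most $k$ in zero-one variables is a polynomial of degree at most $k$ in their sum (see [11]). Hence $F(\mathbf q_m)=f(m)$, where $\deg f\le k$ and $f(0)=0$.

For large $n$ we have $M\ge2k^2$. Every point of $[0,M]$ is within $\frac12$ of an integer, so Markov's inequality gives $\sup_{[0,M]}|f|\le2g(ye^\delta)$. A second application gives

$$0<g(y)=f(1)\le8k^2y\,g(ye^\delta).$$

Therefore, for large $n$,

$$\ln\left|\frac{g(ye^\delta)}{g(y)}\right|-k\delta\ \ge\ \varepsilon x-\ln(8k^2)\ \ge\ \tfrac12\varepsilon^2L.\tag{4.2}$$

**Fast growth is rare.** The polynomial $g$ is nonzero and has at most $k$ complex roots $z$. The left side of (4.2) is at most

$$\sum_z\ln^+\frac{|y-ze^{-\delta}|}{|y-z|}.\tag{4.3}$$

A term vanishes if $z=0$. It also vanishes if $y\le|z|/2$, since convexity then gives $|y-ze^{-\delta}|\le\max(y,|y-z|)=|y-z|$.

In the remaining case put $v=y/|z|$. The term is at most $\ln(1+(L/k)/|v-1|)$. Its integral over $x$ is therefore at most

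$$\int_{1/2}^\infty\ln\Big(1+\frac{L/k}{|v-1|}\Big)\frac{dv}v\le4\int_0^1\ln\Big(1+\frac{L}{k\tau}\Big)d\tau+\frac Lk\le\frac Lk\big(5+4\ln(1+k)\big).$$

Thus (4.3) has integral $O(L\ln k)$, and (4.2) can hold only on a set of measure $O(\varepsilon^{-2}\ln k)$. □

*Proof of Theorem 4.2, parts 2 and 3.* For a label-invariant battery, Lemma 4.3 gives $U(h'-h'/k+3)\ge h'$ throughout its range of $h'$. The same holds for an arbitrary single statistic, since the polynomial of Lemma 2.3 takes equal values at $\mathbf p$ and $\mathbf q$. For $k=o(L)$, the maximal spread is thus at least $L/k-O(1)$, and the average spread is at least $L/(2k)-O(1)$. This proves part 3, and part 2 when $k\le\sqrt L$.

Let $k>\sqrt L$ and fix $\varepsilon$. If $U((1-\varepsilon)L)=L$, the two spreads are at least $\varepsilon L$ and $\varepsilon^2L/2$, which is more than required. Otherwise Lemma 4.4 applies. Outside a set of $x$ of measure $o(L)$, the spread at $h=(1-(1-\varepsilon)/k)x$ is at least $(1-\varepsilon)x/k-n^{-\varepsilon}$. Here $n^{-\varepsilon}=o(1/k)$ and $dh/dx\to1$. Taking the supremum and the integral gives both bounds up to a factor $1-O(\varepsilon)-o(1)$. Let $\varepsilon\to0$. □

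### 4.2. Shannon Entropy: Chebyshev Statistic

From here through Section 5, $H=H_1$. Polynomial approximation of $-x\ln x$ is the basis of the estimators in [8, 12]. We use a one-sided version, which will extend to batteries.

Let $b>0$, and let $V$ be a polynomial with $V(-\tau)\ge(1+b\tau)^2$ for all $\tau\ge0$. Define

$$\Lambda_V(x)=x\int_0^\infty\left(\frac{1-V(x)/V(-\tau)}{x+\tau}-\frac1{1+\tau}\right)d\tau.\tag{4.4}$$

The integrand is a polynomial in $x$ of degree less than $\deg V$, and the integral converges for all $x>0$. Hence $\Lambda_V$ is a polynomial of degree at most $\deg V$ that vanishes at zero.

**Statistic 4.5 (Chebyshev).** *For $k\ge2$, let $m=\lfloor(k+2)/4\rfloor$ and $V(x)=T_m(1-2x)^2$. The **Chebyshev statistic** is the compression statistic with mean $\sum_i\Lambda_V(p_i)$.*

Since $T_m(1+\tau)\ge1+m^2\tau$, we may take $b=2m^2$, which lies between $k^2/50$ and $k^2$.

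**Theorem 4.6.** *Let $2\le k\le\sqrt n$.*

1. *The Chebyshev statistic has maximal spread at most $\ln(1+50n/k^2)$ and average spread at most $\frac12\ln(n/k^2)+4$.*
2. *Every statistic with window $k$ has maximal spread at least $\ln(n/k^2)-C\ln L$ and average spread at least $\frac12\ln(n/k^2)-C\ln L$.*

The two parts follow from an approximation lemma and a theorem about signs.

**Lemma 4.7 (Approximation).** *Let $V$ and $b$ be as in (4.4), and suppose that $0\le V(p_i)\le1$ for every $i$. Then*

$$H(\mathbf p)-\ln(1+n/b)\le\sum_i\Lambda_V(p_i)\le H(\mathbf p).$$

*If $1\le b\le n$, the sum is also at least $\frac{\ln b}LH(\mathbf p)-2$.*

*Proof.* At $x=p_i>0$,

$$0\le-x\ln x-\Lambda_V(x)=\int_0^\infty\frac{xV(x)\,d\tau}{(x+\tau)V(-\tau)}\le\int_0^{1/b}\frac{x\,d\tau}{x+\tau}=x\ln\Big(1+\frac1{bx}\Big).$$

The last inequality holds because $1/V(-\tau)$ is at most $1$ and has integral at most $1/b$, while $1/(x+\tau)$ is decreasing. Summing over $i$ and applying Jensen's inequality gives the first claim.

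The same estimate gives

$$\sum_i\Lambda_V(p_i)\ge-\sum_ip_i\ln(p_i+1/b)\ge\frac{\ln b}L\sum_ip_i\min\{-\ln p_i,L\}-\ln2.$$

The last sum is at least $H(\mathbf p)-1/e$, because $x\ln(1/nx)\le1/(en)$. □

**Theorem 4.8 (Sign).** *There is $c>0$ with the following property. Let $k\ge1$ and $R\ge2$ be integers with $Rk^2L^3\le cn$, and let $w\in[0,1]$. No polynomial of degree at most $k$ is*

- *positive at every distribution with $H\le w\ln(n/R)+2$, and*
- *negative at every distribution with $H\ge wL-1$.*

*This remains true if the signs are required only at distributions whose entries are multiples of $1/n$.*

We construct two random distributions with matching moments, each of which misses its target entropy with extremely small probability. Interpolation then shows that a polynomial with the stated signs has a margin larger than this probability. Combining concentration with a small correction is an idea used for other problems in [7, 13].

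*Proof.* Suppose that $G$ is such a polynomial, written as a function of the count vector $n\mathbf p$. Normalize it so that its maximum modulus is $1$ on the set $\Omega$ of integer vectors with sum $n$ and entries in $[-n^2,n^2]$.

Put $t=1/\lceil40L\rceil$, $s=t/R$ and $\mu=w(1-4t)n$. If $c$ is small, then $k\le nt$ and $k^2/s\le n$.

**Matching.** Take $\nu_0,\nu_1$ from Lemma 3.1 with $d=k$. Under hypothesis $e\in\{0,1\}$, let $X_1,\dots,X_{n-1}$ be independent, with

$$\mathbb P[X_i=y/s]=\frac\mu{n-1}\cdot\frac sy\,\nu_e(y)$$

for each node $y$, and with the remaining probability at zero. These values are integers in $[0,n]$. Put $X_n=n-k-\sum_{i<n}X_i$. The first $k$ moments of $X_1$ do not depend on $e$. By independence, neither does the mean of

$$\tilde G(X)=\sum_\beta G(X+\beta),$$

where $\beta$ runs over the nonnegative integer vectors with sum $k$.

**Margin.** Every $X+\beta$ lies in $\Omega$, so $|\tilde G(X)|\le n^k$. For $Y\in\Omega$ we have

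$$G(Y)=\sum_\beta G(X+\beta)\prod_i\binom{Y_i-X_i}{\beta_i}.$$

Indeed, the product indexed by $\beta$ is $1$ at $Y=X+\beta$ and $0$ at the other points of this form. The number of products is the dimension of the space of polynomials of degree at most $k$ on the hyperplane $\sum Y_i=n$, so they form a basis.

Each product has modulus at most $(3n^2)^k\le n^{3k}$. Choosing $Y$ with $|G(Y)|=1$ gives

$$\sum_\beta|G(X+\beta)|\ge n^{-3k}.\tag{4.5}$$

**Concentration.** Call $1$ the main value under hypothesis $0$, and $R$ the main value under hypothesis $1$. Let $A=\sum_{i<n}X_i$, and let $B$ be the sum of those terms that equal the main value. Then $\mathbb EA=\mu$ and $\mathbb EB\ge(1-7t)\mu$. With $\lambda=s/(2k)$, the tail bound of Lemma 3.1 gives

$$\sum_{i<n}\mathbb E\big[X_i^2\exp(\lambda X_i)\big]=\frac\mu s\int y\exp\Big(\frac y{2k}\Big)d\nu_e(y)\le\frac{6ntk}s.$$

Apply Chernoff's method with the inequality $\exp(x)\le1+x+\frac12x^2\exp|x|$. It shows that $A$ and $B$ are both within $3nt$ of their means, except with probability at most

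$$4\exp\Big(-3\lambda nt+\frac{3\lambda^2ntk}s\Big)=4\exp\Big(-\frac{3nt^2}{4kR}\Big)\le n^{-6k}.$$

The last step holds when $c$ is small.

**Entropy.** Outside this exceptional event,

$$X_n\ge0,\qquad|B/n-w|\le14t,\qquad A-B+k\le14nt.$$

Each $(X+\beta)/n$ is then a distribution, and it is a mixture of three parts. The first is uniform on the states with the main value and has weight $B/n$. The second is a point mass at state $n$. The third has weight at most $14t$.

Note that $14tL\le0.35$. Under hypothesis $0$ the entropy is at least $(B/n)\ln B\ge wL-1$. Under hypothesis $1$ it is at most

$$w\ln(n/R)+28tL+\ln3\le w\ln(n/R)+2.$$

So outside the exceptional event, all terms of $\tilde G(X)$ are positive under hypothesis $1$ and negative under hypothesis $0$. By (4.5), the mean of $\tilde G$ under hypothesis $1$ is at least $\frac12n^{-3k}-n^{-5k}>0$. In the same way, its mean under hypothesis $0$ is negative. The two means are equal, which is a contradiction. □

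*Proof of Theorem 4.6.* Suppose that the Chebyshev statistic has the same mean at $\mathbf p$ and $\mathbf q$. Lemma 4.7 gives

$$H(\mathbf q)-H(\mathbf p)\le\ln(1+n/b),\qquad H(\mathbf p)\ge\frac{\ln b}LH(\mathbf q)-2.\tag{4.6}$$

The first inequality bounds the maximal spread. By (2.2), the second bounds the average spread by $\frac12\ln(n/b)+2$. This proves part 1.

For part 2, let $R=\lfloor cn/(k^2L^3)\rfloor$. If $R<2$, the claim is trivial for large $C$. Otherwise Lemma 2.3 and Theorem 4.8 give $U(w\ln(n/R)+2)\ge wL-1$ for every $w\in[0,1]$. Apply Lemma 2.2 with $B=\ln(n/R)$ and $E=2$. □

### 4.3. Pass/Fail Tests

**Corollary 4.9.** *Suppose that a randomized test reads $k$ iid outputs. Suppose that it passes every source with $H_1\ge L-1$, and fails every source with $H_1\le L-2$, each with probability greater than $\frac12$. Then $k=\Omega(\sqrt n/L^{3/2})$. Such a test exists with $k=O(\sqrt n)$.*

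*Both bounds also hold for tests that make $k$ adaptive queries to a list of $n$ symbols from $\{1,\dots,n\}$ and must decide the entropy of its histogram.*

*Proof.* The probability that the test fails a source, minus $\frac12$, is a polynomial of degree at most $k$. Apply Theorem 4.8 with $w=1$ and $R=55>e^4$. For queries, first permute the list at random. The probability of any sequence of $k$ answers is then a polynomial of degree at most $k$ in the counts, and the same argument applies.

Conversely, let $S$ be the Chebyshev statistic with $k=\lceil\sqrt{50n}\,\rceil$, so that $b\ge n$. By Lemma 4.7, $H-\ln2\le\mathbb ES\le H$. Pass the source with probability $\frac12+\eta(S-L+1.9)$, for a sufficiently small $\eta>0$. Random queries simulate the samples. □

## 5. Multiple Statistics

The mean of a battery is a vector, so Lemma 2.3 no longer applies. We instead construct two distributions on which all the means agree exactly.

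**Theorem 5.1.** *Let $k\ge2$, $1\le r\le k$ and $rk^2\le n$. For Shannon entropy and statistics with window $k$, the following hold.*

1. *Some battery of at most $r$ compression statistics has maximal spread at most $\ln(1+50n/rk^2)$ and average spread at most $\frac12\ln(n/rk^2)+4$.*
2. *Every battery of $r$ compression statistics has maximal spread at least $\ln(n/rk^2)-C\ln L$ and average spread at least $\frac12\ln(n/rk^2)-C\ln L$.*
3. *For every battery of $r$ label-invariant statistics, the bounds of part 2 hold with $r^2k^2$ in place of $rk^2$.*

### 5.1. Removing the Large Probabilities

We place zeros of the polynomial $V$ at the few large probabilities. The same device handles outlying eigenvalues in the analysis of the conjugate gradient method.

*Proof of part 1.* Let $m=\lfloor(k+2)/4\rfloor$, $\ell=\lceil r/4\rceil$ and $V(x)=T_m(1-2\ell x)^2$. We may take $b=2m^2\ell$, which lies between $rk^2/50$ and $n$. Use the $2\ell-1\le r$ compression statistics given by the polynomials

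$$\Lambda_V(x),\qquad x^jV(x)\quad(1\le j\le2\ell-2).$$

Their degrees are at most $2m+2\ell-2\le k$.

Suppose that their means agree at $\mathbf p$ and $\mathbf q$. Let $W(x)=\prod(1-x/z)$, where $z$ runs over the entries of $\mathbf p$ and $\mathbf q$ that exceed $1/\ell$. There are at most $2\ell-2$ such entries. We have $0\le VW\le1$ at all entries of both vectors, and $W(-\tau)\ge1$ for $\tau\ge0$. Moreover,

$$\Lambda_{VW}(x)-\Lambda_V(x)=xV(x)\int_0^\infty\frac{1-W(x)/W(-\tau)}{(x+\tau)V(-\tau)}\,d\tau,$$

and the integral is a polynomial of degree less than $\deg W$. Thus $\sum\Lambda_{VW}(p_i)=\sum\Lambda_{VW}(q_i)$. Lemma 4.7 applied to $VW$ gives (4.6), and the bounds follow as before. □

### 5.2. Compensating for the Small Probabilities

Put $K=(r+1)k$. Let $D=k$ in part 2 and $D=K$ in part 3. Both parts are trivial for large $C$ unless $n$ is large and $KDL^{10}\le n$, which we now assume. Set

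$$d=\lceil6L\rceil,\qquad a=\frac1{KDL^3}.$$

A **configuration** $\mathbf z$ is a finite list of nonnegative numbers, and its mass is their sum. We write $\gamma(x)=(x,x^2,\dots,x^k)$ and $P(\mathbf z)=\sum_i\gamma(z_i)$.

**Lemma 5.2 (Compensation).** *Let $\mathbf y,\mathbf y'$ be configurations with equal power sums through order $d$. Suppose that each has at most $2n/3$ entries, all at most $a$, and has mass at most $1-11/L$. Then we can add to each some entries of total mass at most $11/L$, followed by one final entry, to obtain two distributions on $n$ states on which the battery has the same mean.*

The proof uses a weighted form of Markov's inequality.

**Lemma 5.3 (Growth).** *Let $\lambda>0$, and let $f$ be a complex polynomial of degree at most $D$ with $|f(x)|\le e^{\lambda x}$ for $x\ge0$. Then $|f(x)-f(0)|\le CD\lambda|x|$ for complex $|x|\le1/(D\lambda)$.*

*Proof.* The polynomial $f(x)(1-\lambda x/D)^D$ has degree at most $2D$ and is bounded by $1$ on $[0,D/\lambda]$. By Markov's inequality, its $j$th derivative at zero has modulus at most $(8D\lambda)^j$. It is therefore bounded by $e^8$ on the stated disc. Since $D\ge2$, we get $|f|\le2e^8$ there. Apply the Schwarz lemma to $f-f(0)$. □

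*Proof of Lemma 5.2.* Write each mean as a polynomial $F(P)$ in $P=(P_1,\dots,P_k)$. In part 2 these polynomials are linear. In part 3, replace each by $F(P+\gamma(1-P_1))$, which accounts for the final entry and still has degree at most $k$. In both cases, adjoin the polynomial $P_1$ to the family. It suffices to make this family agree at two enlarged configurations, since we can then complete both by the same final entry.

Let $\rho\le r+1$ be the largest rank of the Jacobian of the family on $\mathbb R^k$. Choose members $F_1,\dots,F_\rho$ whose gradients are independent at some point. We introduce $\rho$ adjustable entries $\xi=(\xi_1,\dots,\xi_\rho)$, and put

$$J(P,\xi)=\det\Big[\nabla F_i\Big(P+\sum_{l=1}^\rho\gamma(\xi_l)\Big)\cdot\gamma'(\xi_j)\Big]_{i,j\le\rho}.$$

This polynomial is nonzero, because the vectors $\gamma'(x)$ span $\mathbb R^k$. For a vector $v$, let $J_j[v]$ be the same determinant with $v$ in place of $\gamma'(\xi_j)$ in column $j$.

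**A norm.** In part 3, let $\mathcal Q$ be the space of complex polynomials in $(P,\xi)$ of degree at most $K$, where $P_l$ has degree $l$ and $\xi_j$ has degree $1$. In part 2, let $\mathcal Q$ consist of the polynomials in $\xi$ alone that have degree at most $k$ in each variable. In both cases $\mathcal Q$ contains $J$ and $J_j[v]$, and is closed under translations.

With $\lambda=KL$, define

$$\operatorname{cost}(\mathbf z,\xi)=\#\mathbf z+\lambda\Big(\sum_iz_i+\sum_j\xi_j\Big),\qquad\|Q\|=\sup_{\mathbf z,\ \xi\ge0}\big|Q(P(\mathbf y)+P(\mathbf z),\xi)\big|\,e^{-\operatorname{cost}(\mathbf z,\xi)},$$

where $\#\mathbf z$ is the number of entries. The supremum is finite, because $Q$ grows polynomially in the mass. It is a norm, because the vectors $P(\mathbf z)$ include an open set.

Choose $(\mathbf z,\xi^*)$ such that

$$|J(P(\mathbf y)+P(\mathbf z),\xi^*)|\ge M/2,\qquad\text{where }M=\|J\|\,e^{\operatorname{cost}(\mathbf z,\xi^*)}.\tag{5.1}$$

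**The cost is at most $10K$.** Write the cost as $\alpha K$, and suppose that $\alpha\ge1$. Keep each entry of $\mathbf z$ independently with probability $\tau\in[0,1]$. Multiply the kept entries, and also $\xi^*$, by $\tau$. The expected value of $J$ at the resulting point is a polynomial $f(\tau)$ of degree at most $2K$.

Since $1+(e-1)\tau\le e^{2\tau}$, we have $|f(\tau)|\le\|J\|e^{2\tau\alpha K}$. Chebyshev's growth bound on $[0,1/\alpha]$ now gives

$$\tfrac12e^{\alpha K}\|J\|\le|f(1)|\le(4e\alpha)^{2K}\|J\|.$$

Hence $\alpha\le10$. So $\mathbf z$ has at most $10K$ entries, and $\mathbf z$ and $\xi^*$ together have mass at most $10/L$.

**Derivatives are bounded.** Let $\mathcal T_x$ be the operator on $\mathcal Q$ that replaces $P$ by $P+\gamma(x)$. For $x\ge0$ it adds one entry to the configuration, so $\|\mathcal T_x\|\le e^{1+\lambda x}$. Its dependence on $x$ is polynomial of degree at most $D$. By Lemma 5.3, for a small enough $c$,

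$$\|\mathcal T_x-I\|\le\tfrac12\qquad\text{for complex }|x|\le x_0=\frac c{D\lambda}.$$

On this disc $\|\mathcal T_x^{-1}\|\le2$. The nilpotent operator

$$\log\mathcal T_x=\sum_{l=1}^kx^l\frac\partial{\partial P_l}$$

has norm at most $1$ there, by the power series for the logarithm. Cauchy's estimate gives the first of the bounds

$$\|\partial/\partial P_l\|\le x_0^{-l},\qquad\|\partial/\partial\xi_j\|\le x_0^{-1}.\tag{5.2}$$

The second follows from Lemma 5.3 applied to the shift $\xi_j\mapsto\xi_j+x$.

Next, the definitions give the identity

$$J_j[\gamma'(x)](P,\xi)=(\mathcal T_x^{-1}J)\big(P+\gamma(\xi_j),\ (\xi_1,\dots,\xi_{j-1},x,\xi_{j+1},\dots,\xi_\rho)\big).$$

On the right, $\xi_j$ has become one more entry of the configuration. Apply Lemma 5.3 to the $j$th adjustable variable of the polynomial $\mathcal T_x^{-1}J$. This gives $\|J_j[\gamma'(x)]\|\le C\|J\|$ for $|x|\le x_0$. Since $\gamma'(x)=\sum_llx^{l-1}\mathbf e_l$, Cauchy's estimate yields

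$$\|J_j[\mathbf e_l]\|\le Cx_0^{1-l}\|J\|.\tag{5.3}$$

**Moving along a level set.** Let $v=P(\mathbf y')-P(\mathbf y)$. Then $v_l=0$ for $l\le d$, and $|v_l|\le a^{l-1}$ for all $l$. Put $\delta=x_0/(20K)$. For large $n$ we have $a\le x_0/2$, $2^{-d}\le n^{-4}$ and $\delta\ge n^{-2}$. By (5.2) and (5.3),

$$\Big\|\sum_lv_l\frac\partial{\partial P_l}\Big\|\le\frac1{10},\qquad\|J_j[v]\|\le Cn^{-4}\|J\|.$$

Translate $P$ by $\tau v$, with $0\le\tau\le1$, and translate $\xi$ by a vector in $[0,2\delta]^\rho$. This translation is the exponential of an operator of norm at most $\frac15$, so it differs from the identity by less than $\frac14$. By (5.1),

$$|J|\ge M/4,\qquad|J_j[v]|\le Cn^{-4}M$$

at every point $(P(\mathbf y)+P(\mathbf z)+\tau v,\ \xi)$ with $0\le\tau\le1$ and $\xi\in\xi^*+[0,2\delta]^\rho$.

Evaluating at these points, solve the differential equation

$$\frac{d\xi_j}{d\tau}=-\frac{J_j[v]}J,\qquad\xi_j(0)=\xi_j^*+\delta.$$

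Each speed is less than $\delta$, so the solution stays in the box until $\tau=1$. By Cramer's rule, $F_1,\dots,F_\rho$ are constant along the path

$$P(\mathbf y)+P(\mathbf z)+\tau v+\sum_j\gamma(\xi_j(\tau)).$$

Their gradients are independent on this path, because $J\ne0$. By the maximality of $\rho$, they span the gradients of the whole family there. Thus the whole family is constant along the path.

The endpoints are the power sums of the configurations $(\mathbf y,\mathbf z,\xi(0))$ and $(\mathbf y',\mathbf z,\xi(1))$. In each we have added at most $11K$ entries, of mass at most $11/L$. Since $11K+1\le n/3$, both can be completed to distributions on $n$ states. □

*Proof of Theorem 5.1, parts 2 and 3.* Fix $w\in[0,1]$ and put

$$\kappa=a/d^2,\qquad t=1/L,\qquad s=2/(n\kappa),\qquad\mu=w(1-12/L).$$

Then $s=O(L^{-5})<t$. Take $\nu_0,\nu_1$ from Lemma 3.1. For each node $y$, let $\sigma_e$ give the point $\kappa y$ the multiplicity $\mu\nu_e(y)/(\kappa y)$. These measures lie in $(0,a]$, have total multiplicity at most $n/2$, and have first moment $\mu$. Their moments of orders $1,\dots,d$ agree.

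Apply Lemma 3.2 to $\sigma_0-\sigma_1$, and take the positive and negative parts. We obtain two configurations with equal power sums through order $d$. They differ from $\sigma_0$ and $\sigma_1$ by $O(d)$ in total multiplicity, and hence by $O(da)=O(L^{-2})$ in mass. Lemma 5.2 completes them to distributions $\mathbf q$ and $\mathbf p$ on which the battery agrees.

The distribution $\mathbf q$ has mass $w+O(1/L)$ on entries equal to $2/n$, so $H(\mathbf q)\ge wL-O(1)$. The distribution $\mathbf p$ has mass $w+O(1/L)$ on entries equal to $\kappa t$, and all but $O(1/L)$ of its remaining mass is on one entry. Therefore

$$H(\mathbf p)\le w\ln\frac1{\kappa t}+O(1)\le w\ln(KD)+6\ln L+O(1).$$

Apply Lemma 2.2 with $B=\ln(KD)$. Finally, $KD\le2rk^2$ in part 2 and $KD\le4r^2k^2$ in part 3. □

We do not know whether the factor $r^2$ in part 3 can be replaced by $r$. Our lower bounds also leave open batteries of two or more statistics that depend on the labels.

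## A. Optimal Concave Weight for the Compression Statistic

Problem 5.5 of [1] asks for the weight $\zeta$, with $\zeta'>0$ and $\zeta''<0$, that minimizes the average min-entropy spread. The statistic there is a finite average of terms $\zeta(A)$, with $A$ truncated at various values, each at least $2$. Kim, Guyot and Kim [3] proposed using $P_2$ in place of this statistic. We show that no increasing concave weight does better.

**Theorem A.1.** *For every increasing concave $\zeta$ and every $h\in[0,L]$, the min-entropy spread of the compression statistic at $h$ is at least that of the run statistic with window $2$. Equality holds for $\zeta(x)=\min(x,2)$. For the weights $\zeta(x)=1-e^{-\lambda x}$, the average spread tends to this optimum as $\lambda\to\infty$.*

*Proof.* Let $c_j=\zeta(j+1)-\zeta(j)$ below the truncation point, and $c_j=0$ from that point on. This sequence is nonincreasing. By (2.1), the mean of $\zeta(A)$ is $\zeta(1)+\sum_iG(p_i)$, where

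$$G(x)=\sum_{j\ge1}c_jx(1-x)^j=c_1(1-x)-\sum_{j\ge2}(c_{j-1}-c_j)(1-x)^j.$$

Thus $G''\le0$ and $G'''\ge0$ on $[0,1]$. Averaging over truncation points preserves both inequalities.

Let $U_2$ be the function $U$ of the run statistic with window $2$. Choose $\mathbf p,\mathbf q$ with equal $P_2$ such that $H_\infty(\mathbf p)\le h$ and $H_\infty(\mathbf q)=U_2(h)$. Among distributions with a given $P_2$, the near-uniform distribution $(\theta,\varphi,\dots,\varphi)$ with $\theta\ge\varphi$ has the largest maximal entry, by the Cauchy–Schwarz inequality. We may therefore take $\mathbf p$ to be this distribution, and then every $q_i\le\theta$.

Let $Q$ be the quadratic Hermite interpolant of $G$ at $\varphi,\varphi,\theta$. For $x\in[0,\theta]$ there is $\eta\in[0,1]$ such that

$$G(x)-Q(x)=\tfrac16G'''(\eta)(x-\varphi)^2(x-\theta)\le0.$$

Consequently

$$\sum_iG(q_i)\le\sum_iQ(q_i)=\sum_iQ(p_i)=\sum_iG(p_i)\le nG(1/n),$$

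where the last step uses concavity. Some point on the segment from $\mathbf q$ to $\mathbf u$ therefore has the same compression mean as $\mathbf p$. Its min-entropy is at least that of $\mathbf q$. This proves $U(h)\ge U_2(h)$.

For $\zeta(x)=\min(x,2)$ the mean is $2-P_2$, which gives equality. For $\zeta(x)=1-e^{-\lambda x}$, the function $c_1^{-1}\sum_iG(p_i)$ converges uniformly to $1-P_2$ as $\lambda\to\infty$. Compactness of the simplex gives $\limsup_\lambda U(h)\le U_2(h)$ for every $h$. Dominated convergence completes the proof. □
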